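\documentclass[aps,prd,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nref}{n_{\mathrm{ref}}}
\newcommand{\Gt}{G_k^{\mathrm{true}}}
\newcommand{\Gc}{G_k^{\mathrm{chain}}}
\newcommand{\Gq}{G_k^{q}}

\begin{document}

\title{Solving the free-field composite chain by rescaling its proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative proposal for a lattice field can be corrected approximately by a Metropolis test on the zero mode, followed by hybrid Monte Carlo. Iso and Wang solved this composite chain in the free field: its zero mode is exact, and the bias of every other mode variance has an explicit form with a bound that does not involve the volume. We give a simpler proof of their full theorem. If a run is replayed with the nonzero modes of each proposal rescaled to their target variances, no acceptance decision changes and the chain becomes exact. The two runs share their zero mode, and the mean squares of any other mode differ in a single term, so one subtraction gives the bias. No variance has to be propagated along the trajectories.
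\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Normalizing flows~\cite{Albergo} and diffusion models~\cite{Wang} propose whole lattice configurations from a model $q$ that approximates a target $p$. An independence Metropolis--Hastings (MH) test~\cite{Hastings,Tierney} removes the model error, but the efficiency of a fixed local model deteriorates exponentially as the lattice grows~\cite{Abbott}. Iso and Wang~\cite{IsoWang} therefore test only a few collective variables and relax the rest by hybrid Monte Carlo (HMC)~\cite{Duane}. This composite chain is biased in general. Their main theorem, Proposition~3 of Ref.~\cite{IsoWang}, determines the bias of its mode variances in the free field and bounds it uniformly in the volume.

HMC alone is well understood for Gaussian targets. Its autocorrelations have been calculated for fixed and for exponentially distributed trajectory lengths~\cite{Kennedy,BouRabee}. After several trajectories, a mode equals its initial value times a product of cosines, plus a noise term whose variance is a telescoping sum~\cite{Apers}. Equivalently, each trajectory contracts the error of the variance by a squared cosine~\cite{Lu}. The proof of Ref.~\cite{IsoWang}, the only one known to us for the composite chain, derives this recursion at a fixed history of decisions and trajectory lengths, iterates it, and averages over histories. The zero mode is handled by a separate invariance argument.

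Other work compares two chains instead of solving one. Common random numbers have been used to couple HMC chains~\cite{Heng}, and coupled chains with different stationary distributions provide control variates~\cite{Goodman} and bounds on the bias of approximate samplers~\cite{Biswas}. It is also known that a test on collective variables needs no further correction when the remaining variables are drawn from their true conditional distribution, a situation called exact reconstruction in Ref.~\cite{Vandecasteele}.

This suggests two questions about the composite chain:
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item Is there an exact chain that makes the same acceptance decisions?
\item Can the bias be read off from it without solving a recursion?
\end{enumerate}
We answer both affirmatively. Rescaling the untested modes of the proposals produces such a chain, and comparing the two runs gives the exactness of the zero mode and the bias of all other modes at once. This comparison is the new step. The theorem is that of Iso and Wang, and the two elementary estimates that finish the proof are condensed from theirs.

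Section~\ref{sec:free} defines the chain and states the theorem. Section~\ref{sec:discussion} compares the two proofs and records a by-product, and Sec.~\ref{sec:concl} summarizes. Appendix~\ref{app:proof} contains the proof. Appendix~\ref{app:stat} checks that the stationary state is well defined, which the original statement presupposes.

\section{Free field theory}\label{sec:free}

We first fix the notation and identify the models for which the chain has no bias. The general model will be reduced to one of these.

\subsection{Modes and updates}\label{sec:modes}

Let $x_k$ be the real orthonormal Fourier modes of a free field on a periodic lattice with $V=L^2$ sites. Their frequencies are $\omega_k=(\hat k^2+m^2)^{1/2}$, where $\hat k^2=4\sum_\mu\sin^2(k_\mu/2)$ and $m=1/\xi>0$. The target $p=\prod_kp_k$ and the model $q=\prod_kq_k$ are products of centered Gaussians with variances
\begin{equation}\label{eq:variances}
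\Gt=\frac1{\omega_k^2},\qquad \Gq=\frac{\Gt}{1+\varepsilon_k},
\end{equation}
for arbitrary $\varepsilon_k>-1$.

A cycle begins by drawing $x'\sim q$, which replaces the current configuration $x$ with probability
\begin{equation}\label{eq:test}
a(x,x')=\min\left[1,\frac{r(x_0')}{r(x_0)}\right],\qquad r=\frac{p_0}{q_0}.
\end{equation}
It continues with $\nref\ge0$ exactly integrated HMC trajectories,
\begin{equation}\label{eq:flow}
x_k\ \to\ x_k\cos(\omega_kt)+\frac{\pi_k}{\omega_k}\sin(\omega_kt).
\end{equation}
Every trajectory has fresh standard normal momenta $\pi_k$ and a fresh length $t$, drawn from an arbitrary fixed distribution and shared by all modes. A stationary run has cycles indexed by all integers and is observed at the ends of cycles. We write $\Gc=\E[x_k^2]$ for its mode variances.

\subsection{Exact case}\label{sec:exact}

If $\varepsilon_k=0$ for every $k\ne0$, then $p/q=r(x_0)$ and Eq.~\eqref{eq:test} is the ordinary MH test. The target $p$ is then stationary, whatever the value of $\varepsilon_0$. Indeed, the test obeys detailed balance because
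\[
p(x)q(x')a(x,x')=q(x)q(x')\min[r(x_0),r(x_0')]
\]
is symmetric, and a trajectory rotates each standard Gaussian pair $(\omega_kx_k,\pi_k)$.

\subsection{Stationary mode variances}\label{sec:result}

\begin{proposition}[Iso and Wang~\cite{IsoWang}]\label{prop:main}
A stationary run of the composite chain has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\nref$, the distribution of $x_0$ is $p_0$. Hence the susceptibility $\chi=\E[x_0^2]$ is exact.
\item Let $B_k=\prod_i\cos^2(\omega_kt_i)$, where $i$ runs over the trajectories that follow the most recent acceptance. For $k\ne0$,
\begin{equation}\label{eq:bias}
\frac{\Gc}{\Gt}-1=-\frac{\varepsilon_k}{1+\varepsilon_k}\,\E[B_k].
\end{equation}
\item If $\bar a$ denotes the mean acceptance rate, then
\begin{equation}\label{eq:bounds}
\begin{gathered}
\bar a\,\rho_k\le\E[B_k]\le\rho_k,\\
\rho_k=\big(\E_t[\cos^2(\omega_kt)]\big)^{\nref}.
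\end{gathered}
\end{equation}
\item For exponential trajectory lengths of mean $\bar t$,
\begin{equation}\label{eq:cos}
\E_t[\cos^2(\omega t)]=\frac{1+2\omega^2\bar t^2}{1+4\omega^2\bar t^2}
\end{equation}
is a decreasing function of $\omega\ge0$. With $b=\max_k|\varepsilon_k/(1+\varepsilon_k)|$,
\begin{equation}\label{eq:uniform}
\begin{gathered}
\max_{k\ne0}\left|\frac{\Gc}{\Gt}-1\right|\le b\,e^{-\nref/\tau_m},\\
\frac1{\tau_m}=\log\frac{1+4m^2\bar t^2}{1+2m^2\bar t^2},
\end{gathered}
\end{equation}
and $\tau_m\simeq\xi^2/(2\bar t^2)$ for $\bar t\ll\xi$. For fixed $m$ and $\bar t$, a bound on $b$ that holds at all volumes thus gives a bound on the bias that does not depend on $L$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:proof} gives the proof, whose idea is that a straight line is fixed by its slope and one point. The test never sees a nonzero mode, and the trajectories act on that mode linearly. Therefore $\Gc$ is an affine function of the proposal variance $\Gq$, with slope $\E[B_k]$. By Sec.~\ref{sec:exact}, this function takes the value $\Gt$ at $\Gq=\Gt$, and Eq.~\eqref{eq:bias} is the equation of the line.

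\paragraph{Scope of the argument.} Successive decisions are correlated with each other. Since the zero mode shares the trajectory lengths, the decisions are also correlated with the factors of $B_k$. The proof allows both correlations. Like the theorem, it concerns exact integration in the free field and makes no claim about interacting theories.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the variance recursion}

The proof in Appendix~A\,4 of Ref.~\cite{IsoWang} is already elementary, but it uses two different arguments for (i) and (ii). Part (i) rests on the invariance of the target under MH and HMC. Part (ii) determines the conditional distribution of $x_k$ for a given history, derives the change of its variance in one trajectory, centers this recursion at the target value, iterates it, and averages.

Here the first argument does the work of both. The invariance needed for (i), applied to the whole rescaled configuration, also fixes the constant term in (ii). The conditional Gaussian distribution and the recursion drop out. They are not replaced by the telescoping sum of Ref.~\cite{Apers}: the noise supplied by the momenta is common to the two runs and cancels without being evaluated. We retain from Ref.~\cite{IsoWang} the observation that the decisions are independent of the proposed nonzero modes, and the reasoning for (iii) and (iv).

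\subsection{Other observables}

The proof pairs each configuration $x$ of the chain with an exact configuration $y\sim p$, so it controls more than the variances. Equation~\eqref{eq:pair} gives, for $k\neq0$,
\[
\E[(x_k-y_k)^2]=\big[1-(1+\varepsilon_k)^{-1/2}\big]^2\,\Gt\,\E[B_k].
\]
The bracket is at most $b$ in absolute value, and $\Gt\le\xi^2$. For exponential trajectory lengths it follows that $\E\|x-y\|^2\le Vb^2\xi^2e^{-\nref/\tau_m}$. Any observable with $|O(x)-O(y)|\le V^{-1/2}\|x-y\|$ therefore has a bias of at most $b\,\xi\,e^{-\nref/(2\tau_m)}$ at every volume. The lattice average of the absolute value of the field is an example.

\section{Conclusions}\label{sec:concl}

The exact chain asked for in the first question is obtained by rescaling the untested modes of the proposals. It has the same zero mode, decisions and momentum noise as the composite chain. The second question is then settled by subtracting two mean squares, which gives the bias formula of Iso and Wang for every relaxation length and every distribution of trajectory lengths. With interactions the nonzero modes act on the zero mode, the two runs need no longer make the same decisions, and a different argument would be required.

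\appendix

\section{Derivations}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:proof}

(i) and (ii). Replay a stationary run with every proposed $x_k'$, $k\ne0$, multiplied by $\sqrt{1+\varepsilon_k}$, keeping all other random numbers. The zero mode, and hence every decision, is unchanged. The replay $y$ is a stationary run of the exact case of Sec.~\ref{sec:exact}, so $y\sim p$. Since $x_0=y_0$, this proves (i).

Let $u$ be the last accepted proposal of the original run, and let $k\ne0$. By the linearity of Eq.~\eqref{eq:flow},
\begin{equation}\label{eq:pair}
\begin{aligned}
x_k&=C_ku_k+R_k,\\
y_k&=\sqrt{1+\varepsilon_k}\,C_ku_k+R_k,
\end{aligned}
\end{equation}
where $C_k=\prod_i\cos(\omega_kt_i)$ satisfies $C_k^2=B_k$, and $R_k$ is the result of applying the same trajectories to the initial value $0$. The decisions, lengths and momenta determine $C_k$, $R_k$ and which proposal is $u$, and they are jointly independent of the proposed values of mode $k$. Hence $u_k\sim q_k$ is independent of $(C_k,R_k)$. Also, $R_k$ is square integrable because $y_k$ and $C_ku_k$ are. Since $\E[u_k]=0$, the mean squares in Eq.~\eqref{eq:pair} are
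\begin{align*}
\Gc&=\Gq\,\E[B_k]+\E[R_k^2],\\
\Gt&=\Gt\,\E[B_k]+\E[R_k^2].
\end{align*}
Subtracting and dividing by $\Gt$ gives Eq.~\eqref{eq:bias}.

(iii) The trajectories of the final cycle contribute to $B_k$ a factor of mean $\rho_k$, independent of everything that precedes them. The remaining factor lies in $[0,1]$ and equals $1$ if the final test accepted, so its mean lies in $[\bar a,1]$.

(iv) From $\E_t[e^{2i\omega t}]=(1-2i\omega\bar t)^{-1}$ we get
\[
\E_t[\cos^2(\omega t)]=\frac12+\frac{1}{2(1+4\omega^2\bar t^2)},
\]
which is Eq.~\eqref{eq:cos} and is decreasing in $\omega$. As $\omega_k\ge m$, we have $\rho_k\le e^{-\nref/\tau_m}$, and Eq.~\eqref{eq:uniform} follows from (ii) and (iii). Finally, $1/\tau_m=2m^2\bar t^2+O(m^4\bar t^4)$. \hfill$\square$

\subsection{The stationary state}\label{app:stat}

Both the original proof and ours refer to \emph{the} stationary distribution and to the last accepted proposal. For completeness we justify this by standard Markov-chain arguments, for arbitrary $\varepsilon_k>-1$ and $\nref\ge0$.

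\paragraph{Uniqueness.} Suppose that $\mu\ne\nu$ are stationary, and let $\sigma_\pm\ne0$ be the positive and negative parts of $\mu-\nu$. After the test, each part has a component with the everywhere positive density $q(x')\int\sigma_\pm(dx)\,a(x,x')$. These components partly cancel in the difference, so the test strictly reduces the total variation norm of $\mu-\nu$. The trajectories cannot increase this norm, which contradicts stationarity.

\paragraph{Last acceptance.} In a stationary run, let $N_j$ be the event that all cycles up to and including $j$ reject. Then $N_1\subset N_0$, and the two events have equal probability. Thus $\E[\mathbf 1_{N_0}\,a(x,x')]=0$, where $x$ is the state after cycle $0$ and $x'$ is the next proposal. Since $a>0$, every $N_j$ has probability zero.

\paragraph{Replay and existence.} The replay is therefore defined at every time by starting from the most recent acceptance, as in the backward constructions reviewed in Ref.~\cite{Diaconis}. This rule uses only the past and commutes with time shifts, so it yields a stationary run for the rescaled model. Applying it to a stationary run of the exact case, with the inverse factors $(1+\varepsilon_k)^{-1/2}$, shows that the composite chain has a stationary state.

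\paragraph{Infinite past.} The decisions, lengths and momenta after cycle $-n$ are functions of the state at that time and of later random numbers other than the proposed nonzero modes. They are therefore independent of the nonzero modes proposed after cycle $-n$. Since $n$ is arbitrary, the independence used in Appendix~\ref{app:proof} holds for the whole run.

\end{document}
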